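\documentclass{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}

\title{Persistence and break-up of singular optimal controls for a fractional order differential equation with state delay, as the order tends to one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
We study a free-endpoint optimal control problem for a smooth nonlinear Caputo equation with state delay, affine in one bounded control, when the order $\alpha$ is close to one. Suppose that the limiting optimal control has a singular arc on which it is interior and satisfies the strict Kelley condition. If a delay is present, suppose also that the translates of the arc by multiples of the delay lie in strict bang arcs or outside the horizon. We prove that the sign of the coefficient in the fractional second order necessary condition decides what happens on compact subintervals of the open arc. If it is positive, the optimal controls remain singular and converge uniformly. If it is negative, they are bang-bang and asymptotically periodic, with local period equal to $1-\alpha$ times an explicit function. This gives an asymptotic formula for the number of switchings. The proof rests on a sharp inequality: among periodic functions with given slope bounds and given mean square, the sawtooth has the largest mean fractional Sobolev seminorm of every order in $(0,1)$. Two examples illustrate the results.
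\end{abstract}

\begin{keyword}
Caputo derivative; state delay; singular control; Kelley condition; bang-bang control; periodic pattern
\end{keyword}

\end{frontmatter}

\section{Introduction}

Fractional control models are often built from classical ones by replacing the first derivative with a Caputo derivative of order $\alpha<1$. The new problem is then regarded as an extension of the old one. Optimal values do converge as $\alpha\to1$, and one may ask whether the structure of the optimal controls is preserved as well.

The Pontryagin maximum principle holds for Caputo systems in much the same form as for ordinary ones \cite{BB}. On a singular arc it does not determine the control, and second order conditions are needed. Here the two theories differ. Let $H(t,y,y_h,p,u)$ be the Hamiltonian, affine in a scalar control $u$ and minimized over it. For $\alpha=1$ one has the condition of Kelley \cite{Ke},
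\[
K:=-\frac{\partial}{\partial u}\frac{d^2}{dt^2}H_u\ge0 .
\]
Under suitable coercivity assumptions, classical singular arcs also survive smooth perturbations of the data \cite{PS}.

For $\alpha<1$, Yusubov and E.~N.~Mahmudov \cite{YM} derive a second order condition from the increment of the cost on a spike variation. In the paper \cite{GM}, which is our starting point, Gasimov and N.~I.~Mahmudov apply this method to equations with state delay. Further conditions for delays in the control and in the state are given in \cite{YM2,YMY}. When the coefficients of the control do not involve the delayed state, the condition of \cite{YM,GM} reads
\[
S:=H_{uy}\cdot H_{up}\ge0 .
\]
It does not turn into Kelley's condition as $\alpha\to1$. An arc can therefore be optimal at $\alpha=1$ and fail the fractional test. The cited works use such tests to discard candidates. They do not say what takes the place of a discarded arc, or whether an arc that passes the test survives.

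This paper answers both questions for $\alpha$ close to one. Let $|u|\le1$, let the endpoint be free, and let optimal controls converge weakly to $\bar u$ as $\alpha\to1$. Consider a singular arc of $\bar u$ with $K>0$ and $|\bar u|<1$. We assume that each translate of the arc by a nonzero multiple of the delay lies where the switching function does not vanish, or outside the horizon. Without delay this is no restriction. The following holds on compact subintervals of the open arc.

If $S>0$, the fractional optimal controls are exactly singular and converge uniformly to $\bar u$ (Theorem \ref{T:pos}). If $S<0$, they are bang-bang with finitely many switchings (Theorem \ref{T:neg}). Near a time $t$ they form a square wave with mean $\bar u(t)+o(1)$ and period $(1-\alpha)(\Pi(t)+o(1))$, where
\begin{equation}\label{Pi}
\Pi=\frac{96\,|S|}{\pi^2K\,(1-\bar u^2)^2}\sum_{j=1}^\infty\frac1{j^3}\sin^2\frac{\pi j(1+\bar u)}2 .
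\end{equation}
The dimension, the nonlinearity and the delay enter only through $S$, $K$ and $\bar u$. Unlike Fuller's chattering \cite{ZB}, the switchings spread over the arc, and they appear at a singular arc of order one.

The proof combines the increment method with a magnification of time by the factor $1/(1-\alpha)$. In the limit one has to minimize a nonconvex nonlocal energy on the line, under bounds on the slope. We solve this problem exactly (Theorems \ref{T:ineq} and \ref{T:gs}).

Periodic minimizers are known for several related one-dimensional energies; see \cite{Mu,GLL,GiM,DPS,DPPS}, and \cite{AM} for slowly varying periods. In \cite{GiM,DPS} a fractional seminorm is \emph{minimized} among functions with two slopes, while the corners are penalized or their spacing is prescribed. In our problem the seminorm is \emph{maximized}, and corners are free. Writing the kernel as a superposition of exponential kernels is a device used in \cite{GLL}. Our comparison of speeds at equal levels is in the spirit of Kolmogorov's comparison theorem and Korneichuk's rearrangements \cite{Ko}.

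\section{Preliminaries}

Throughout, $7/8\le\alpha\le1$ and $\e=1-\alpha$. Constants denoted by $C$ or $c$ do not depend on $\alpha$ or on the control. We often use that $\e^{-\e}$ is bounded and tends to $1$, so that $\e^\alpha\le C\e$. The H\"older seminorm is $[\,\cdot\,]_\gamma$, and
\[
\delta_r^2F(t)=F(t+r)+F(t-r)-2F(t).
\]

\begin{definition}(\cite{SKM})
Let $k(t)=t^{-\e}/\Gamma(\alpha)$ for $t>0$ and $k(t)=0$ otherwise. For an integrable function $F$ on a bounded interval, extended by zero, put
\[
I_+F(t)=\int k(t-s)F(s)\,ds,\qquad I_-F(t)=\int k(s-t)F(s)\,ds,\qquad R=I_++I_- .
\]
The Caputo equation ${}^CD^\alpha_{0+}y=F$ on $[0,T]$ means $y=y(0)+I_+F$.
\end{definition}

\begin{definition}(\cite{SKM})
For $0<\gamma<2$, the operator $\Lambda^\gamma$ with Fourier symbol $|\xi|^\gamma$ is
\begin{equation}\label{Lam}
\Lambda^\gamma F(x)=-c_\gamma\int_0^\infty\delta_r^2F(x)\,r^{-1-\gamma}\,dr .
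\end{equation}
Here $c_\gamma>0$ is continuous in $\gamma$ and $c_1=1/\pi$. We write $\Lambda=\Lambda^1$.
\end{definition}

For test functions we have $\pi\Lambda\phi=\log|\cdot|*\phi''$, $\int\Lambda\phi=0$ and $\|\Lambda\phi\|_{L^1}\le C\|\phi\|_{W^{2,1}}$. In particular, $\Lambda z$ is a distribution for every bounded $z$.

\begin{lemma}\label{L:skm}(\cite{SKM})
Let $F$ be bounded and measurable on $[t_-,t_+]$. Then $[I_\pm F]_\alpha\le C\|F\|_\infty$. If $\alpha<1$, then $\Lambda^\alpha RF=2\sin(\pi\e/2)F$ in the sense of distributions. If $F\in C^{7/8}$, then $I_\pm F\in C^1(t_-,t_+)$ and
\begin{equation}\label{Mar}
(I_+F)'(t)=k(t-t_-)F(t)-\int_{t_-}^tk'(t-s)\big(F(t)-F(s)\big)\,ds .
\end{equation}
\end{lemma}

\begin{lemma}\label{L:gr}
Let $x,\mu\in L^2(0,T)$ be nonnegative and extended by zero. If $x\le\mu+C_0I_+(x+x(\cdot-h))$ on $[0,T]$, then $x\le\mu+C\|I_+\mu\|_\infty$. The same holds with time reversed.
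\end{lemma}

\begin{proof}
Put $x_1=C_0I_+(x+x(\cdot-h))$ and insert $x\le\mu+x_1$ in this definition. Since $k$ is bounded in $L^2(0,T)$, we get $x_1(t)^2\le C\|I_+\mu\|_\infty^2+C\int_0^tx_1^2$. The classical Gronwall inequality applies.
\end{proof}

\section{Representation formula}

Kelley's coefficient is found by differentiating the switching function twice. For $\alpha<1$ this is not possible, and we derive a substitute.

Let $\Theta=[t_-,t_+]$. The symbol $\Theta'$ will always denote a compact interval of positive length in the interior of $\Theta$. We write $F\simeq G$ if $F-G$ is continuously differentiable in $(t_-,t_+)$ and
\[
\|(F-G)'\|_{C^{1/2}(\Theta')}\le C_{\Theta'}\,\e\qquad\text{for every }\Theta' .
\]
In such relations $\int F$ denotes a primitive.

Let $\cH=\cH^0+u\cH^1$, where $\cH^0,\cH^1$ are $C^3$ functions of $(t,Y,P)$. Consider a measurable $u$ with $|u|\le1$ and functions $Y,P$ on $\Theta$ such that
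\begin{equation}\label{Ham}
\|(Y,P)\|_{C^{7/8}(\Theta)}\le C,\qquad Y\simeq I_+\cH_P,\qquad P\simeq I_-\cH_Y .
\end{equation}
All functions of $(t,Y,P,u)$ are evaluated along this process.

\begin{lemma}\label{L:chain}
If $q$ is bounded in $C^{7/8}(\Theta)$, then $I_\pm q\simeq\pm\int q$. For every $C^2$ function $G(t,Y,P)$,
\begin{equation}\label{chain}
G\simeq\int G_t+I_+(G_Y\cdot\cH_P)+I_-(G_P\cdot\cH_Y).
\end{equation}
\end{lemma}

\begin{proof}
For $|F|\le C$ put
\[
e_{q,F}(t)=\int_{t_-}^tk'(t-s)\big(q(t)-q(s)\big)F(s)\,ds .
\]
We claim that $\|e_{q,F}\|_{C^{1/2}}\le C\e$. The bound on the supremum follows from $|k'(x)|\le C\e x^{-1-\e}$. Now compare the values at $t$ and $t+r$. The region $s>t-r$ contributes at most $C\e r^{7/8-\e}$. For $s<t-r$, the two integrands differ by at most
\[
C\e\big(r^{7/8}(t-s)^{-1-\e}+r(t-s)^{-9/8-\e}\big)\le C\e r^{1/2}(t-s)^{-5/8-\e}.
\]
This is integrable uniformly in $\e\le1/8$, which proves the claim.

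By \eqref{Mar}, $(I_+q)'-q=(k(\cdot-t_-)-1)q-e_{q,1}$. This gives the first assertion for $I_+$, and reflection gives it for $I_-$. For smooth $F$, formula \eqref{Mar} also gives
\begin{equation}\label{comm}
q\,(I_+F)'-(I_+(qF))'=e_{q,F}.
\end{equation}

Approximate the functions $\cH_P$ and $\cH_Y$ of $t$, boundedly and almost everywhere, by smooth functions $F_j$ and $E_j$. Put $Y_j=Y+I_+(F_j-\cH_P)$ and $P_j=P+I_-(E_j-\cH_Y)$. These are $C^1$ in $(t_-,t_+)$, are bounded in $C^{7/8}(\Theta)$, and converge uniformly to $Y$ and $P$. Differentiate $G(t,Y_j,P_j)$ by the ordinary chain rule. Apply \eqref{comm} with $q=G_Y(t,Y_j,P_j)$, and its reflection with $q=G_P(t,Y_j,P_j)$. This proves \eqref{chain} for the approximations, with constants independent of $j$. A bound on the $C^{1/2}$ norm of the derivative is preserved under uniform limits.
\end{proof}

With $\{G,F\}=G_Y\cdot F_P-G_P\cdot F_Y$, define
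\begin{equation}\label{coef}
S=\cH^1_Y\cdot\cH^1_P,\qquad B=\cH^1_t+\{\cH^1,\cH^0\},\qquad A=B_t+\{B,\cH^0\},\qquad K=-\{B,\cH^1\}.
\end{equation}
For $\alpha=1$, the switching function $\sigma=\cH^1$ satisfies $\sigma''=A-Ku$.

\begin{lemma}\label{L:rep}
For every constant $c_0\in[-1,1]$, the switching function has the representation
\begin{equation}\label{rep}
\sigma=R\big(S(u-c_0)\big)+\rho,
\end{equation}
where $\rho\in C^1(t_-,t_+)$ and, for $s,t\in\Theta'$,
\begin{equation}\label{rho}
\Big|\rho'(t)-\rho'(s)-\int_s^t(A-Ku)\Big|\le C_{\Theta'}\,\e\,|t-s|^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{L:chain} with $G=\cH^1$ gives $\sigma\simeq R(Su)+\int B$. It also gives $RS\simeq0$. Hence $\rho\simeq\int B$.

For $|F|\le1$ and $r=t-s>0$, the monotonicity of $k$ on $(0,\infty)$ yields
\[
\Big|I_+F(t)-I_+F(s)-\int_s^tF\Big|\le2\int_0^r|k-1|+\int_{s-t_-}^{t-t_-}|k-1|\le C\e r^{1/2},
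\]
because $|k(x)-1|\le C\e x^{-1/2}$ on bounded sets. The same estimate holds for $-I_-$. Combining it with \eqref{chain} for $G=B$ gives \eqref{rho}.
\end{proof}

\section{A sharp inequality for periodic functions}\label{S:saw}

Fix $a,b>0$ with $a+b=2$. In this section, a Lipschitz function $V$ on $\R$ is called \emph{admissible} if $-a\le V'\le b$. The mean of a periodic function is denoted by $\av{\cdot}$.

Let $V_\ell$ be the sawtooth of period $\ell$ and mean zero that has slope $b$ on a length $a\ell/2$ and slope $-a$ on a length $b\ell/2$. We normalize it to cross zero upwards at the origin. Its Fourier coefficients have moduli $\ell|\sin(\pi ja/2)|/(\pi j)^2$, $j\ne0$. Therefore
\begin{equation}\label{saw}
\av{V_\ell^2}=\frac{(ab)^2}{48}\,\ell^2,\qquad \av{V_\ell\Lambda V_\ell}=\frac{4Z}{\pi^3}\,\ell,\qquad Z=\sum_{j\ge1}\frac{\sin^2(\pi ja/2)}{j^3}.
\end{equation}

For $\lambda>0$ and bounded $V$, let $w=\int_0^\infty e^{-\lambda s}V(\cdot-s)\,ds$, so that $w'+\lambda w=V$. We call the plane curve $(w,w')$ the \emph{orbit} of $V$. If $V$ is periodic, with frequencies $\xi_j$, put
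\[
N_\lambda(V)=\av{w'^2}=\sum_j\frac{\xi_j^2}{\lambda^2+\xi_j^2}\,|\widehat V_j|^2 .
\]
This series shows that $N_\lambda(V_\ell)$ is an increasing, strictly concave function of $\av{V_\ell^2}$, which starts from the origin with slope one. Fix $\ell_0>0$. The tangent line at $\ell=\ell_0$ has a slope $\gamma_\lambda\in(0,1)$ and an intercept $\nu_\lambda>0$. Define
\begin{equation}\label{D}
D_\lambda(V)=\gamma_\lambda\av{V^2}+\nu_\lambda-N_\lambda(V)=\av{\gamma_\lambda\lambda^2w^2+\nu_\lambda-(1-\gamma_\lambda)w'^2}.
\end{equation}
For a constant $\mu$ we have $D_\lambda(V_\ell+\mu)=D_\lambda(V_\ell)+\gamma_\lambda\mu^2\ge0$. By strict concavity, this is bounded away from zero outside any neighbourhood of $(\ell,\mu)=(\ell_0,0)$. Let $\cC_\lambda$ be the orbit of $V_{\ell_0}$.

\begin{lemma}\label{L:loop}
Every admissible $V$ of period $L$ satisfies $D_\lambda(V)\ge0$. For every neighbourhood $\mathcal O$ of $\cC_\lambda$ there is $C$, independent of $V$ and $L$, such that
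\begin{equation}\label{stab}
\big|\{x\in[0,L]:(w(x),w'(x))\notin\mathcal O\}\big|\le C\,L\,D_\lambda(V).
\end{equation}
\end{lemma}

\begin{proof}
For constant $V$ we have $D_\lambda(V)\ge\nu_\lambda$, and there is nothing to prove. The Fej\'er means of $V$ are admissible and converge uniformly, together with their orbits. After shrinking $\mathcal O$, we may thus assume that $w$ is a nonconstant trigonometric polynomial.

\emph{Step 1: fastest loops.} Let $\mathcal Q^\pm$ be the class of compactly supported functions $q\ge0$ such that $q^2$ is Lipschitz and
\begin{equation}\label{Q}
-a\le(q^2/2)'\pm\lambda q\le b\quad\text{a.e.}
\end{equation}
Each class is closed under pointwise maxima and minima.

For $V_\ell+\mu$, the function $w'$ takes values in $(-a/\lambda,b/\lambda)$. It increases where $V_\ell'=b$ and decreases where $V_\ell'=-a$. Having mean zero, it vanishes exactly twice per period. The orbit thus consists of the graphs of two functions $Q^+$ and $-Q^-$ over an interval $\Omega$, and $\sum_\pm\int_\Omega1/Q^\pm=\ell$. Each $Q^\pm$ attains the upper bound in \eqref{Q} on a left part of $\Omega$ and the lower bound on the rest. The length of $\Omega$ is continuous in $\ell$ and tends to $0$ and $\infty$ with $\ell$, while $\mu$ translates $\Omega$. Hence every nondegenerate compact interval occurs as $\Omega$.

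If $q\in\mathcal Q^\pm$ vanishes at both ends of $\Omega$, then $q\le Q^\pm$ on $\Omega$. Indeed, write $Q=Q^\pm$. On the left part,
\[
(q^2-Q^2)'\le2\lambda|q-Q|\le\frac{2\lambda}Q\,|q^2-Q^2| .
\]
Since $1/Q$ is integrable, Gronwall's inequality gives $(q^2-Q^2)_+=0$. On the right part, argue backwards from the right end.

\emph{Step 2: sorting.} The zeros of $w'$ cut a period into finitely many monotone strokes. For each stroke, regard $|w'|$ as a function of the level $v=w$, and extend it by zero. Since $w''+\lambda w'=V'$, this function belongs to $\mathcal Q^+$ for a rising stroke and to $\mathcal Q^-$ for a falling one.

Arrange the rising profiles pointwise in decreasing order, $q_1^+\ge q_2^+\ge\cdots$, and do the same for the falling profiles. This uses only maxima and minima, so $q_i^\pm\in\mathcal Q^\pm$. Every noncritical level is crossed equally often in the two directions. Therefore $q_i^+$ and $q_i^-$ have the same support, which is a finite union of disjoint compact intervals $\Omega$. Both functions vanish at the ends of each $\Omega$ and have finitely many zeros in it. A change of variables on each stroke gives, for bounded Borel $\zeta$,
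\begin{equation}\label{occ}
\int_0^L\zeta(w,w')\,dx=\sum_{i,\Omega}\sum_\pm\int_\Omega\zeta\big(v,\pm q_i^\pm(v)\big)\frac{dv}{q_i^\pm(v)} .
\end{equation}

\emph{Step 3: comparison.} By \eqref{D} and \eqref{occ}, $LD_\lambda(V)$ is the sum of the numbers
\[
E_{i,\Omega}=\sum_\pm\int_\Omega\Big(\frac{\gamma_\lambda\lambda^2v^2+\nu_\lambda}{q_i^\pm}-(1-\gamma_\lambda)q_i^\pm\Big)dv .
\]
The integrand decreases with $q_i^\pm$. Choose $(\ell,\mu)$ corresponding to $\Omega$ as in Step 1. Then
\begin{equation}\label{E}
E_{i,\Omega}\ge\ell D_\lambda(V_\ell+\mu)+\nu_\lambda\tau,\qquad \tau=\sum_\pm\int_\Omega\Big(\frac1{q_i^\pm}-\frac1{Q^\pm}\Big)dv\ge0 .
\end{equation}
Hence $D_\lambda(V)\ge0$.

Choose $\eta>0$ so that $(v,\pm\theta Q^\pm(v))\in\mathcal O$ whenever $|\ell-\ell_0|+|\mu|<\eta$, $v\in\Omega$ and $1-\eta\le\theta\le1$. If a pair $(i,\Omega)$ has $|\ell-\ell_0|+|\mu|\ge\eta$, then its whole duration $\ell+\tau$ is at most $CE_{i,\Omega}$ by \eqref{E}. For any other pair, a point outside $\mathcal O$ has $q_i^\pm<(1-\eta)Q^\pm$, so that $1/q_i^\pm\le\eta^{-1}(1/q_i^\pm-1/Q^\pm)$. The time that this pair spends outside $\mathcal O$ is then at most $\tau/\eta\le CE_{i,\Omega}$. Summation proves \eqref{stab}.
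\end{proof}

\begin{theorem}\label{T:ineq}
Let $V\ne0$ be periodic and admissible, and define $\ell$ by $\av{V_\ell^2}=\av{V^2}$. Then
\[
\sum_j|\xi_j|^{2s}|\widehat V_j|^2=:\av{V\Lambda^{2s}V}\le\av{V_\ell\Lambda^{2s}V_\ell}\qquad\text{for all }0<s<1 .
\]
\end{theorem}

\begin{proof}
Lemma \ref{L:loop} with $\ell_0=\ell$ gives $N_\lambda(V)\le N_\lambda(V_\ell)$ for all $\lambda>0$. Integrate, using
\[
|\xi|^{2s}=\frac{2\sin\pi s}\pi\int_0^\infty\frac{\xi^2}{\lambda^2+\xi^2}\,\lambda^{2s-1}\,d\lambda .\qedhere
\]
\end{proof}

By \eqref{saw}, the energy $\av{V_\ell^2-V_\ell\Lambda V_\ell}$ attains its minimum $e_*$ at
\begin{equation}\label{ell}
\ell_*=\frac{96Z}{\pi^3(ab)^2}.
\end{equation}
From now on $\ell_0=\ell_*$ and $V_*=V_{\ell_*}$. The excess of an admissible $V$ of period $L$ satisfies
\begin{equation}\label{X}
\cX(V):=L\big(\av{V^2-V\Lambda V}-e_*\big)=\frac2\pi\int_0^\infty LD_\lambda(V)\,d\lambda .
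\end{equation}
Indeed, $\frac2\pi\int D_\lambda(V)\,d\lambda=C_1\av{V^2}+C_2-\av{V\Lambda V}$, where $C_1,C_2$ are finite because $D_\lambda(V_*)=0$. On the family $V_\ell$ this expression attains its minimum, zero, at $\ell_*$. This forces $C_1=1$ and $C_2=-e_*$.

We also need a uniqueness statement in which periodicity is not assumed. For bounded Lipschitz functions $F,G$, one of which has compact support, put
\[
\cE(F,G)=\int G\,(F-\Lambda F)=\int FG-\frac1{2\pi}\iint\frac{(F(x)-F(x'))(G(x)-G(x'))}{(x-x')^2}\,dx\,dx' .
\]

\begin{definition}
A \emph{ground state} is a bounded admissible $V$ with a bounded primitive such that
\begin{equation}\label{gs}
2\cE(V,\phi)+\cE(\phi,\phi)\ge0
\end{equation}
whenever $\phi$ has compact support and $V+\phi$ is admissible.
\end{definition}

\begin{theorem}\label{T:gs}
Every ground state $V$ is a translate of $V_*$. Moreover, let $\Sigma'=\Lambda V-V$, and let $x_0$ be interior to a maximal linear piece of $V$ with right end $x_1$. Then $\Sigma(x_0)\ne\Sigma(x_1)$.
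\end{theorem}

\begin{proof}
\emph{Step 1: three observations.} First, a locally uniform limit $V_\infty$ of translates $V^n$ of $V$ is a ground state. To see this, let $V_\infty+\phi$ be admissible, with $\phi$ supported in $[-M,M]$. Take $M$ so large that the mean slope of $V_\infty$ on this interval lies in $(-a,b)$. On $[-M,M]$ replace the slope of $V^n$ by $(1-\eta_n)(V_\infty+\phi)'+\eta_nb$ or by $(1-\eta_n)(V_\infty+\phi)'-\eta_na$. A suitable $\eta_n\to0$ preserves the values at both ends. Then \eqref{gs} passes to the limit by dominated convergence.

Second, a ground state is not constant on any interval. Otherwise both $\phi$ and $-\phi$ could be used in \eqref{gs} for a narrow bump of small slope, and such a bump has $\cE(\phi,\phi)<0$.

Third, a ground state whose orbit lies in $\cC_\lambda$ for one $\lambda$ is a translate of $V_*$. Indeed, on each component of $\{w'\ne0\}$ we have $w'=\pm Q^\pm(w)$, so the component is a complete stroke of $\cC_\lambda$. These strokes have fixed durations. There are no pauses between them, since $V$ would be constant during a pause.

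\emph{Step 2: the pattern $V_*$ occurs arbitrarily far out.} Let $\Omega=[L,2L]$ with $L$ large, and put
\[
E_\Omega(F)=\int_\Omega F^2-\frac1{2\pi}\iint_{\Omega\times\Omega}\frac{(F(x)-F(x'))^2}{(x-x')^2}\,dx\,dx' .
\]
For uniformly bounded admissible functions, the corresponding integral over $\Omega\times(\R\setminus\Omega)$ is $O(\log L)$. A modification on a set of bounded length changes $E_\Omega$ by $O(1)$.

Replace $V$ by $V_*$ in $\Omega$, using linear connections of a fixed length at the ends. Then \eqref{gs} gives
\[
E_\Omega(V)\le E_\Omega(V_*)+O(\log L)=e_*L+O(\log L).
\]
Now modify $V|_\Omega$ near one end so that it extends to an admissible function $F_L$ of period $L$. We obtain $\cX(F_L)=O(\log L)$. By \eqref{X}, $D_\lambda(F_L)\to0$ for some $\lambda$ along a sequence $L\to\infty$.

Let $d_L(x)$ be the distance from the point $(w(x),w'(x))$ of the orbit of $F_L$ to $\cC_\lambda$. By \eqref{stab}, $\av{d_L}\to0$. Hence there are points $x_L$ in the middle half of $\Omega$ with $\int e^{-|x-x_L|}d_L(x)\,dx\to0$. Any locally uniform limit of $V(x_L+\cdot)$ has its orbit in $\cC_\lambda$, so by Step 1 it is a translate of $V_*$.

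The same argument works on $[-2L,-L]$. Since $V_*$ changes sign at $0$, we obtain zeros $x_n^\pm\to\pm\infty$ of $V$ such that $V(x_n^\pm+\cdot)\to V_*$ locally uniformly.

\emph{Step 3: there is no defect in between.} Let $\Omega_n=[x_n^-,x_n^+]$ have length $L_n$, and let $F_n$ be the periodic extension of $V|_{\Omega_n}$. Put $\ell_n=L_n/\lfloor L_n/\ell_*\rfloor$ and $G_n=V_{\ell_n}(\cdot-x_n^-)$. Over the period $L_n$,
\[
\cX(G_n)=O\big(L_n(\ell_n-\ell_*)^2\big)=O(1/L_n).
\]
Write $F^i=F1_{\Omega_n}$ and $F^e=F-F^i$. We have $\cX(F_n)+e_*L_n=\cE(F_n,V^i)$ and $\cX(G_n)+e_*L_n=\cE(G_n,G_n^i)$. Thus \eqref{gs} with $\phi=G_n^i-V^i$ becomes
\begin{equation}\label{cut}
\cX(F_n)\le\cX(G_n)+\cE(F_n^e,V^i)-\cE(G_n^e,G_n^i)+2\cE(V^e,G_n^i)-2\cE(V^e,V^i).
\end{equation}
Each of the last four terms involves an expression
\[
\cE(F^e,G^i)=\frac1\pi\iint\frac{F^e(x')G^i(x)}{(x-x')^2}\,dx\,dx' .
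\]
After an integration by parts, the region $x'>x_n^+$ contributes
\[
\frac2\pi\int_0^\infty\!\!\int_0^\infty\frac{F^e(x_n^++s')}{(s+s')^3}\Big(\int_0^sG^i(x_n^+-r)\,dr\Big)ds\,ds' .
\]
The functions $V$ and $G_n$ vanish at $x_n^+$ and have uniformly bounded primitives. The integrand is therefore dominated by $C\min(1,s^2)(s+s')^{-3}$, which is integrable. The region $x'<x_n^-$ is treated in the same way.

Seen from either endpoint, each of $V$, $F_n$ and $G_n$ converges locally uniformly to $V_*$. So the four expressions have the same limit, and \eqref{cut} gives $\cX(F_n)\to0$. By \eqref{X}, $L_nD_\lambda(F_n)\to0$ for some $\lambda$ along a subsequence. Since $F_n\to V$ boundedly and locally uniformly, \eqref{stab} shows that the orbit of $V$ lies in $\cC_\lambda$. By Step 1, $V$ is a translate of $V_*$.

\emph{Step 4: the last assertion.} By symmetry we may assume that the piece has slope $-a$. Suppose that $\Sigma(x_0)=\Sigma(x_1)$, and take
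\[
\phi'=2\cdot1_{(x_0,x_0+\delta)}-2\cdot1_{(x_1,x_1+\delta)}.
\]
The function $\Sigma'$ is bounded near $x_0$, and $\Sigma'=\frac2\pi\log|x-x_1|+O(1)$ near $x_1$. Hence
\[
\cE(V,\phi)=\int\Sigma\phi'=\frac2\pi\delta^2\log\frac1\delta+O(\delta^2).
\]
On the other hand,
\[
\cE(\phi,\phi)=\int\phi^2+\frac1\pi\iint\log|x-x'|\,\phi'(x)\phi'(x')\,dx\,dx'=-\frac8\pi\delta^2\log\frac1\delta+O(\delta^2).
\]
For small $\delta$ this contradicts \eqref{gs}.
\end{proof}

\section{Statement of main result}

Let $h>0$ and $y_h(t)=y(t-h)$. We consider the system
\begin{equation}\label{sys}
\begin{cases}
{}^CD^\alpha_{0+}y(t)=f(t,y(t),y_h(t))+u(t)\,g(t,y(t),y_h(t)),&t\in[0,T],\\
y(0)=y_0,\qquad y(t)=\varphi(t),&-h\le t<0,
\end{cases}
\end{equation}
with $y(t)\in\R^m$. The controls are the measurable functions $u:[0,T]\to[-1,1]$. For a fixed $\beta\ge1$, the cost is
\begin{equation}\label{cost}
J_\alpha(u)=\Phi(y(T))+\int_0^T\varpi(t)\,(f_0+ug_0)(t,y,y_h)\,dt,\qquad \varpi(t)=\frac{(T-t)^{\beta-1}}{\Gamma(\beta)} .
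\end{equation}
A running cost of order $\beta=\alpha$ is included by adding a state variable. A system without delay is included by taking $h>T$.

\subsection*{Problem.}
Describe the minimizers of $J_\alpha$, for $\alpha$ close to one, along a singular arc of a minimizer of $J_1$.

\begin{definition}
Let $H=p\cdot(f+ug)+\varpi\,(f_0+ug_0)$. The \emph{conjugate problem} of a control $u$ is
\begin{equation}\label{adj}
p(t)=k(T-t)\nabla\Phi(y(T))+I_-\big(H_y+H_{y_h}(\cdot+h)\big)(t),\qquad 0\le t<T,
\end{equation}
where $H_y$ and $H_{y_h}$ are set to zero after $T$. The \emph{switching function} is $\sigma=H_u=p\cdot g+\varpi g_0$.
\end{definition}

The conjugate variable $\Psi$ of \cite{GM} is related to ours by $p(t)=-k(T-t)\Psi(t)$. We make the following assumptions.

\medskip
$\bullet$ (C1) The functions $f,g,f_0,g_0,\Phi,\varphi$ are of class $C^3$ (with $\varphi$ on $[-h,0]$), and $|f|+|g|\le C(1+|y|+|y_h|)$.

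\medskip
$\bullet$ (C2) The orders $\alpha_n<1$ tend to $1$, the control $u_n$ minimizes $J_{\alpha_n}$, and $u_n\to\bar u$ weakly$^*$ in $L^\infty$. A bar marks quantities computed for $\bar u$ at $\alpha=1$.

\medskip
$\bullet$ (C3) We have $\bar\sigma=0$ on a compact interval $\Theta\subset(0,T)$. For each integer $i\ne0$, either $\Theta+ih$ is disjoint from $[0,T]$, or it lies in $(0,T)$ and $\bar\sigma$ has no zero on it.

\medskip
$\bullet$ (C4) On $\Theta$, the Kelley coefficient $\bar K$ defined after Lemma \ref{L:basic} is positive, and the continuous representative of $\bar u$ satisfies $|\bar u|<1$.

\medskip
By the next lemma, (C2) can always be achieved by passing to a subsequence, and $\bar u$ minimizes $J_1$. If $J_1$ has a unique minimizer, our results therefore apply to all optimal controls as $\alpha\to1$.

\begin{lemma}\label{L:basic}
Assume (C1).

(a) The states are bounded in $C^\alpha[0,T]$, and $|p(t)|\le C(T-t)^{-\e}$. The functions $p$ are bounded in $C^\alpha$ on compact intervals that avoid $T-h$ and $T$.

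(b) If the orders converge and the controls converge weakly$^*$, then $y$ converges uniformly, $p$ converges locally uniformly on $[0,T)$, and the cost converges. In particular, minimizers exist.

(c) If $u$ and $u+\Delta u$ are controls, and $\sigma^\theta$ is the switching function of $u+\theta\Delta u$, then
\begin{equation}\label{inc}
J_\alpha(u+\Delta u)-J_\alpha(u)=\int_0^1\!\!\int_0^T\sigma^\theta\,\Delta u\,dt\,d\theta .
\end{equation}
A minimizer satisfies $u=-\sgn\sigma$ almost everywhere on $\{\sigma\ne0\}$.
\end{lemma}

\begin{proof}
The two Volterra equations are uniquely solvable by successive approximation. Lemmas \ref{L:gr} and \ref{L:skm} give (a).

In (b), the kernels converge in $L^2$ and the integrands are bounded in $L^2$. Thus $y$ and $p-k(T-\cdot)\nabla\Phi(y(T))$ are equicontinuous. The equations and the cost are affine in $u$, so we can pass to the limit, and uniqueness identifies it.

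For (c), the derivative $\xi$ of the state in the direction $\Delta u$ satisfies $\xi=I_+F$, where
\[
F=(f+ug)_y\,\xi+(f+ug)_{y_h}\,\xi_h+g\,\Delta u .
\]
By \eqref{adj} and Fubini's theorem,
\[
\int p\cdot F=\nabla\Phi\cdot\xi(T)+\int(H_y\cdot\xi+H_{y_h}\cdot\xi_h).
\]
After cancellation, this says that the derivative of the cost is $\int\sigma\Delta u$. Both assertions follow.
\end{proof}

We now bring the problem into the form of Section 3 by the method of steps. Let $i_0,\dots,i_1$ be the integers $i$ with $\Theta+ih\subset(0,T)$. None of these intervals contains $T-h$ or $T$. For $i\ne0$ and large $n$, Lemma \ref{L:basic} shows that $u_n$ equals the constant $u^i=-\sgn\bar\sigma$ on $\Theta+ih$. For $t\in\Theta$ put $Y_i(t)=y(t+ih)$, $P_i(t)=p(t+ih)$ and
\[
\cH(t,Y,P,u)=\sum_{i=i_0}^{i_1}H(t+ih,Y_i,Y_{i-1},P_i,u^i),\qquad u^0=u,\qquad Y_{i_0-1}=\varphi(t+(i_0-1)h).
\]
Then \eqref{Ham} holds for every control that takes the values $u^i$ on the translates of $\Theta$. Indeed, the terminal term in \eqref{adj} and the integrals over the rest of $[0,T]$ have first and second derivatives of size $O(\e)$ on each $\Theta'$.

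Define $S,A,K$ by \eqref{coef}. In particular,
\[
S=H_{uy}\cdot g .
\]
On $\Theta$ we have $0=\bar\sigma''=\bar A-\bar K\bar u$. So $\bar K>0$ implies that $\bar u=\bar A/\bar K$ is continuous there.

From now on (C1)--(C4) hold, $n$ is large, $\e=1-\alpha_n$, and $\sigma_n$ is the switching function of $u_n$.

\begin{lemma}\label{L:small}
On every $\Theta'$ we have $|\sigma_n|\le C\e^2$.
\end{lemma}

\begin{proof}
By scaling, $\|\delta_r^2|\cdot|^{-\e}\|_{L^1(\R)}=r^\alpha\|\delta_1^2|\cdot|^{-\e}\|_{L^1(\R)}\le C\e r^\alpha$. Let $\Theta''$ be a slightly larger interval than $\Theta'$. If $[t-r,t+r]\subset\Theta''$, Lemma \ref{L:rep} gives
\begin{equation}\label{sd}
\delta_r^2\sigma_n(t)=\int_{-r}^r(r-|s|)(A-Ku_n)(t+s)\,ds+O(\e r^\alpha).
\end{equation}
By (C4) and Lemma \ref{L:basic}(b), $K-|A|\ge c>0$. If $\sigma_n>0$ on $(t-r,t+r)$, then $u_n=-1$ there, and
\[
\delta_r^2\sigma_n(t)\ge cr^2-C\e r^\alpha .
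\]
Since $\sigma_n\to0$ uniformly on $\Theta$, this forces $r=o(1)$. So every component of $\{\sigma_n>0\}$ that meets $\Theta'$ lies inside $\Theta''$.

If $(t-r,t+r)$ is such a component, then $\delta_r^2\sigma_n(t)<0$. Hence $r^{1+\e}\le C\e$, and so $r\le C\e$. Let $t'$ be a maximum point of $\sigma_n$ on the component, and let $r'$ be its distance to the nearer end. By \eqref{sd},
\[
\sigma_n(t')\le-\delta_{r'}^2\sigma_n(t')\le C\e^2 .
\]
The set $\{\sigma_n<0\}$ is treated in the same way.
\end{proof}

\begin{lemma}\label{L:pulse}
Fix $M>0$ and $\Theta'$, and let $\tau\in\Theta'$. Let $u_n+\Delta u$ be a control, with $\int\Delta u=0$ and $\Delta u$ supported in $|t-\tau|\le M\e$. Then its switching function satisfies $|\sigma(t)|\le C\e^2$ for all $t\in\Theta'$ with $|t-\tau|\ge2M\e$.
\end{lemma}

\begin{proof}
Put $\mu(t)=\e1_{\{|t-\tau|<2M\e\}}+\e^2$. On $[0,T]$ we have $\|I_\pm\mu\|_\infty\le C\e^2$. If $q$ is bounded in $C^\alpha(\Theta)$, then
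\begin{equation}\label{pul}
|I_\pm(q\Delta u)|\le C\mu .
\end{equation}
For $|t-\tau|<2M\e$ this is immediate. For the other $t$, the function $s\mapsto k(\pm(t-s))q(s)$ oscillates by at most $C\e$ on the support of $\Delta u$, and we use $\int\Delta u=0$.

Subtract the two state equations, and apply \eqref{pul} with $q=g$ evaluated along $u_n$. Lemma \ref{L:gr} gives $|\Delta y|\le C\mu$.

Next subtract the two conjugate equations, and apply \eqref{pul} with $q=H_{uy}$ and $q=H_{uy_h}$. The integral terms caused by $\Delta y$ are $O(\e^2)$, because $p$ is bounded in $L^2(0,T)$ and uniformly bounded on the translates of $\Theta$. Lemma \ref{L:gr} gives
\[
|\Delta p(t)|\le C\big(\mu(t)+\mu(t+h)+\e^2k(T-t)\big).
\]
By (C3), $\Theta$ is shorter than $h$. Thus $|\sigma-\sigma_n|\le C\e^2$ at the points in question, and Lemma \ref{L:small} completes the proof.
\end{proof}

Let $t_n\to t_0$, where $t_0$ is interior to $\Theta$. For a control that equals $u_n$ outside an $O(\e)$ neighbourhood of $t_n$, define
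\[
U_n(x)=u(t_n+\e x),\qquad \Sigma_n(x)=\e^{-2}\sigma(t_n+\e x),\qquad S_n(x)=S(t_n+\e x).
\]
The functions $S_n$ are bounded in $C^{7/8}$ and converge locally uniformly to $\bar S(t_0)$. Put
\[
\kappa_n(x)=\frac{\e^{-\e}}{\Gamma(\alpha_n)}\,\frac{|x|^{-\e}-1}\e,\qquad \cL=\bar K(t_0)+\pi\bar S(t_0)\Lambda,\qquad a=1+\bar u(t_0),\qquad b=1-\bar u(t_0).
\]
Then $\kappa_n\to-\log|\cdot|$ in $L^1_{\rm loc}$, and $|\kappa_n^{(j)}(x)|\le C|x|^{-j-\e}$ for $j=1,2$.

\begin{lemma}\label{L:blow}
(a) For $M>0$ and $c_0\in[-1,1]$, define $\omega_n$ by
\begin{equation}\label{loc}
\Sigma_n=\kappa_n*\big(1_{[-2M,2M]}S_n(U_n-c_0)\big)+\omega_n .
\end{equation}
If the values $\Sigma_n(\pm M)$ are bounded, then $\omega_n$ is bounded in $C^{1,1/2}[-M,M]$, and the $\Sigma_n$ are bounded and equicontinuous on $[-M,M]$.

(b) If $U_n\to\bar u(t_0)+z$ weakly$^*$ and $\Sigma_n\to\Sigma$ locally uniformly, then $-\Sigma''=\cL z$.
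\end{lemma}

\begin{proof}
After rescaling, the first term of \eqref{rep} is $\kappa_n*(S_n(U_n-c_0))$ plus a constant, with $S_n$ extended by zero outside the rescaled $\Theta$. The part of this convolution coming from $|x|>2M$ has a bounded second derivative on $[-M,M]$. For $\rho_n(x)=\e^{-2}\rho(t_n+\e x)$, estimate \eqref{rho} reads
\begin{equation}\label{rhon}
\rho_n'(x)-\rho_n'(x')=\int_{x'}^x(A-Ku)(t_n+\e s)\,ds+O\big(\e^{1/2}|x-x'|^{1/2}\big).
\end{equation}
Hence $[\omega_n']_{1/2}\le C$ on $[-M,M]$. The convolutions in \eqref{loc} are bounded and equicontinuous there, because $\kappa_n$ converges in $L^1_{\rm loc}$. Thus $\omega_n(\pm M)$ is bounded, and (a) follows.

For (b), take $c_0=\bar u(t_0)$ and $\phi\in C_c^\infty$. The functions $\kappa_n*\phi''$ converge to $-\pi\Lambda\phi$ and are dominated by $C/(1+x^2)$. By \eqref{rhon}, $\rho_n''\to-\bar K(t_0)z$ in distributions. Therefore $\int\Sigma\phi''=-\int z\,\cL\phi$.
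\end{proof}

Apply this to the optimal controls $u_n$ themselves. By Lemmas \ref{L:small} and \ref{L:blow}, a subsequence of $(U_n,\Sigma_n)$ converges as in (b) to a pair $(U,\Sigma)$, which we call a \emph{limit pair}. With $z=U-\bar u(t_0)$, it satisfies
\begin{equation}\label{lim}
\Sigma\in L^\infty(\R),\qquad -\Sigma''=\cL z,\qquad -a\le z\le b,\qquad U=-\sgn\Sigma\ \text{ on }\{\Sigma\ne0\}.
\end{equation}

Suppose that $\widehat\chi\in C_c^\infty$ is supported where the symbol of $\cL$ does not vanish, and let $\widehat\chi_1$ be the quotient of $\widehat\chi$ by this symbol. The functions $\xi^j\widehat\chi_1$ are compactly supported and Lipschitz, so they belong to $H^1$. Hence $\chi_1\in W^{2,1}$. Testing \eqref{lim} with $\chi_1(x-\cdot)$ gives
\begin{equation}\label{low}
\chi*z=-(\chi_1*\Sigma)''.
\end{equation}

\begin{lemma}\label{L:wave}
If $\bar S(t_0)<0$, then in every limit pair $U$ is a periodic square wave. It takes the values $+1$ and $-1$ on alternate intervals of lengths $a\Pi/2$ and $b\Pi/2$, where $\Pi$ is given by \eqref{Pi} with $\bar S(t_0)$, $\bar K(t_0)$ and $\bar u(t_0)$. The zeros of $\Sigma$ are exactly the jumps of $U$.
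\end{lemma}

\begin{proof}
Take $\widehat\chi=1$ near the origin, with small support. The function $\widehat\chi_2=(\widehat\chi-1)/\xi^2$ belongs to $H^1$, so $\chi_2\in L^1$, and $z-\chi*z=(\chi_2*z)''$. Together with \eqref{low}, this shows that $z=X''$ for a bounded function $X$. Then $V=X'$ is bounded and admissible, and it has a bounded primitive. The function $\Sigma+\cL X$ is bounded and affine, so $\Sigma'=-\cL V$.

Let $V+\phi$ be admissible, with $\phi$ supported in $[-M,M]$. Take $M$ so large that $|\int_{-M}^MU|<2M$. On $[-M,M]$ replace $U_n$ by $(1-\eta_n)(U+\phi')\pm\eta_n$, choosing the sign and $\eta_n\to0$ so that the integral is unchanged. The increment $W_n$ converges weakly$^*$ to $\phi'$.

Let $\Sigma_n^\theta$ correspond to $U_n+\theta W_n$. By Lemmas \ref{L:pulse} and \ref{L:blow}, these functions are locally bounded uniformly in $\theta$. For fixed $\theta$, every subsequence has a further subsequence converging locally uniformly to a bounded function $\Sigma^\theta$ with
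\[
-(\Sigma^\theta)''=\cL(z+\theta\phi').
\]
Thus $(\Sigma^\theta-\Sigma)'+\theta\cL\phi$ is constant. The constant is zero, because $\Sigma^\theta-\Sigma$ is bounded and $\cL\phi\in L^2$. Consequently
\[
\int\Sigma_n^\theta W_n\,dx\longrightarrow\int\phi\,\cL(V+\theta\phi)\,dx .
\]
By \eqref{inc}, the increment of the cost is $\e^3\int_0^1\int\Sigma_n^\theta W_n\,dx\,d\theta$. It is nonnegative, so
\[
2\int\phi\,\cL V+\int\phi\,\cL\phi\ge0 .
\]

Put $r_0=\pi|\bar S(t_0)|/\bar K(t_0)$. We have shown that $r_0^{-1}V(r_0\,\cdot)$ is a ground state. By Theorem \ref{T:gs} and \eqref{ell}, $V$ is a sawtooth of period $r_0\ell_*=\Pi$. By \eqref{lim} and continuity, $\Sigma$ vanishes at the jumps of $U$. The last assertion of Theorem \ref{T:gs} excludes other zeros.
\end{proof}

\subsection*{Persistence and break-up of the singular arc.}

\begin{theorem}\label{T:pos}
Assume (C1)--(C4), and let $\bar S>0$ on $\Theta$. Let $\Theta'$ be a compact interval in the interior of $\Theta$. Then $\sigma_n=0$ on $\Theta'$ for all large $n$, and $\|u_n-\bar u\|_{L^\infty(\Theta')}\to0$.
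\end{theorem}

\begin{proof}
Consider a limit pair. On $\{\Sigma>0\}$ the function $z$ equals its lower bound $-a$. Hence $\Lambda z\le0$ there, and $\Sigma''\ge a\bar K(t_0)>0$. This is impossible on a component of $\{\Sigma>0\}$, since $\Sigma$ is bounded and vanishes at the finite ends of the component. The set $\{\Sigma<0\}$ is empty for the same reason. Then \eqref{low}, which now holds for every $\widehat\chi\in C_c^\infty$, gives $z=0$.

Thus, for every sequence $t_n\to t_0$, we have $\Sigma_n\to0$ locally uniformly and
\[
\psi_n:=1_{[-4,4]}S_n\big(U_n-\bar u(t_0)\big)\longrightarrow0\quad\text{weakly}^* .
\]
The functions $F_n=\kappa_n*\psi_n$ tend to zero locally uniformly, and $|F_n(x)|\le C\log(2+|x|)$. By \eqref{loc} with $M=2$ and interpolation, $\Sigma_n-F_n\to0$ in $C^{1,1/4}[-2,2]$.

Lemma \ref{L:skm} and \eqref{Lam} give constants $C_n\to\pi^{-2}$ such that, uniformly for $|x|<1$,
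\begin{equation}\label{inv}
\psi_n(x)=-C_n\int_0^\infty\frac{\delta_r^2F_n(x)}{r^{1+\alpha_n}}\,dr=-C_n\int_0^1\frac{\delta_r^2\Sigma_n(x)}{r^{1+\alpha_n}}\,dr+o(1).
\end{equation}
This holds, for the continuous representative of $\psi_n$, on any open set where $F_n$ is $C^1$.

Suppose that $\sigma_n(t_n)>0$ along a subsequence, with $t_n\in\Theta'$ converging to $t_0$. Put $\eta_n=2\max_{[-2,2]}|\Sigma_n|$, which tends to zero. Let $x_n$ maximize $\Sigma_n(x)-\eta_nx^2$ on $[-2,2]$. Then $|x_n|<1$, $\Sigma_n(x_n)>0$, and $\delta_r^2\Sigma_n(x_n)\le2\eta_nr^2$ for $r\le1$. Near $x_n$ we have $U_n=-1$, so $\psi_n$ is $C^{7/8}$ and $F_n$ is $C^1$ there. Now \eqref{inv} gives $\psi_n(x_n)\ge-o(1)$. But $\psi_n(x_n)\to-a\bar S(t_0)<0$, a contradiction. The case $\sigma_n(t_n)<0$ is symmetric. This proves the first assertion for every $\Theta'$.

It follows that $\Sigma_n=0$ on $[-2,2]$ for large $n$. So $F_n$ is $C^1$ there, and \eqref{inv} shows that $\psi_n\to0$ in $L^\infty(-1,1)$. Since $t_n$ is arbitrary and $\bar u$ is continuous, the second assertion follows.
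\end{proof}

\begin{theorem}\label{T:neg}
Assume (C1)--(C4), and let $\bar S<0$ on $\Theta$. Put
\[
\Pi(t)=\frac{96\,|\bar S(t)|}{\pi^2\bar K(t)\,(1-\bar u(t)^2)^2}\sum_{j=1}^\infty\frac1{j^3}\sin^2\frac{\pi j(1+\bar u(t))}2 .
\]
Let $\Theta'$ be a compact interval of positive length in the interior of $\Theta$. For all large $n$, the control $u_n$ agrees almost everywhere on $\Theta'$ with a bang-bang control that has finitely many switchings. If $\tau<\tau'$ are consecutive switchings in $\Theta'$ and $u_n=\pm1$ between them, then, uniformly in $\tau$,
\begin{equation}\label{len}
\tau'-\tau=(1-\alpha_n)\Big(\frac{1\pm\bar u(\tau)}2\,\Pi(\tau)+o(1)\Big).
\end{equation}
The number of switchings in $\Theta'$ is
\begin{equation}\label{num}
\frac{2+o(1)}{1-\alpha_n}\int_{\Theta'}\frac{dt}{\Pi(t)} .
\end{equation}
\end{theorem}

\begin{proof}
Take any $t_n\in\Theta'$ and pass to a limit pair. By Lemma \ref{L:wave} and Lemma \ref{L:basic}(c), $U_n=U$ for large $n$ on every compact set that avoids the jumps of $U$. We show that $U_n$ switches exactly once near each jump.

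By symmetry, let $U$ jump from $-1$ to $+1$ at $0$. Fix $M>0$ so that $U$ has no other jump in $[-3M,3M]$. After a shift of $t_n$ by $o(\e)$, the function
\[
W=(\sgn-U_n)1_{[-2M,2M]}
\]
has integral zero and is supported in $[-\eta_n,\eta_n]$, where $\eta_n\to0$. Put $\phi(x)=-\int_{-\infty}^xW$. Then $\phi\ge0$ and $|\phi'|\le2$. Moreover, $\phi$ is nondecreasing for $x<0$ and nonincreasing for $x>0$. Suppose that $\delta=\phi(0)>0$, and put
\[
\mathcal M=\int\phi(x)|x|^{-\e}\,dx .
\]

Let $\Sigma^\theta$ and $S^\theta$ correspond to $U_n+(1-\theta)W$, which equals $\sgn-\theta W$ on $[-2M,2M]$. By Lemmas \ref{L:pulse} and \ref{L:blow}(a), on $[-M,M]$ we have
\[
\Sigma^\theta=G-\theta\,\kappa_n*(S^\theta W),\qquad G=\kappa_n*(1_{[-2M,2M]}S^\theta\sgn)+\omega,\qquad|\omega'|\le C .
\]
The function $(S^\theta-S^\theta(0))\sgn$ is bounded in $C^{7/8}$. Since $|\kappa_n'|\le C|x|^{-1-\e}$, its contribution to $G'$ is bounded on $[-M,M]$. The constant $S^\theta(0)$ contributes $S^\theta(0)\big(2\kappa_n(x)-\kappa_n(x-2M)-\kappa_n(x+2M)\big)$. Hence
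\[
G'(x)=2S^\theta(0)\kappa_n(x)+O(1).
\]
For $|x|\le\eta_n$ we have $\kappa_n(x)\ge c|x|^{-\e}(1-\eta_n^\e)/\e$, and $(1-\eta_n^\e)/\e\to\infty$. Also $S^\theta(0)\to\bar S(t_0)<0$ uniformly in $\theta$. Therefore
\begin{equation}\label{gain}
\int GW=\int G'\phi\le-N_n\mathcal M,\qquad N_n\to\infty .
\end{equation}

For the remaining term, note that $\|W\|_{L^1}=2\delta$. Splitting the next integral at $s=\delta$ gives
\[
|\kappa_n*W(x)|\le C\int_0^\infty\frac{|\phi(x+s)-\phi(x-s)|}{s^{1+\e}}\,ds\le C\delta^{1-\e}+\frac C\delta\int\phi(x+s)|s|^{-\e}\,ds .
\]
Each superlevel set of $\phi$ is an interval containing $0$. On such an interval, the integral of $|\cdot-x|^{-\e}$ is at most twice that of $|\cdot|^{-\e}$. So the last integral is at most $2\mathcal M$. Also $\mathcal M\ge c\delta^{2-\e}$, because $\phi\ge\delta/2$ for $|x|\le\delta/4$. Since $\kappa_n$ is even,
\begin{equation}\label{loss}
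\Big|\int W\,\kappa_n*(S^\theta W)\Big|\le C\|W\|_{L^1}\|\kappa_n*W\|_\infty\le C\mathcal M .
\end{equation}

By \eqref{inc}, \eqref{gain} and \eqref{loss}, replacing $U_n$ by $U_n+W$ changes the cost by at most $\e^3(C-N_n)\mathcal M$. For large $n$ this is negative, contrary to optimality. Hence $W=0$.

We have proved the following for every sequence $t_n\in\Theta'$. Along a subsequence, on each bounded interval, $U_n$ is eventually bang-bang, and its switchings converge one-to-one to those of the square wave of Lemma \ref{L:wave}. If the bang-bang property or the uniform estimate \eqref{len} failed, choosing $t_n$ at the failures would give a contradiction. For the same reason, the first and last switchings lie within $O(\e)$ of the ends of $\Theta'$. By \eqref{len}, two adjacent arcs contribute $\e(1+o(1))$ to $\int dt/\Pi$. Summing over such pairs gives \eqref{num}.
\end{proof}

\begin{example}
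Consider the bilinear problem without delay
\[
{}^CD^\alpha_{0+}y=uy,\qquad y(0)=1,\qquad|u|\le1,\qquad J_\alpha=\int_0^2\Big(\frac{(y-1)^2}2+\frac u8\Big)dt\longrightarrow\min .
\]
For $\alpha=1$ put $x=\log y$. Then $|x'|\le1$ and $J_1=\frac12\int(e^x-1)^2dt+\frac18x(2)$. The cost is nonnegative if $x(2)\ge0$. If $x(2)=-\tau<0$, the unique best path is $x=-(t-2+\tau)_+$, with cost
\[
\frac12\int_0^\tau(1-e^{-s})^2\,ds-\frac\tau8 .
\]
The minimum is negative and is attained only at $\tau=\log2$.

Thus $\bar u=0$ and $\bar y=1$ on $(0,2-\log2)$. From $\sigma=py+\frac18$ we find $\sigma''=-(2y-1)yu$ and $S=py$. On the arc, $\bar K=1$ and $\bar S=-\frac18$. By Theorem \ref{T:neg}, for $\alpha$ close to one every optimal control is bang-bang on a given compact subinterval of the open arc. Its period is asymptotic to
\[
\frac{21\,\zeta(3)}{2\pi^2}\,(1-\alpha)\approx1.279\,(1-\alpha).
\]
\end{example}

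\begin{example}
Let $h=1$, $T=2$, $|v|<1$ and $\mu\ne0$. Let $\chi$ be smooth, zero on $[0,1]$ and positive on $(1,2]$. Consider
\[
{}^CD^\alpha_{0+}y=u-v,\qquad y=0\ \text{ on }[-1,0],\qquad|u|\le1,
\]
\[
J_\alpha=\int_0^2\Big(\frac{y(t-1)^2}2+\mu(u-v)y+\chi u\Big)dt-\frac\mu2\,y(2)^2\longrightarrow\min .
\]
For $\alpha=1$ the terms with $\mu$ cancel, and $J_1=\frac12\int_0^1y^2\,dt+\int_1^2\chi u\,dt$. The unique minimizer equals $v$ on $(0,1)$ and $-1$ on $(1,2)$, and $\bar\sigma=\chi$. Assumptions (C3) and (C4) hold on every compact interval $\Theta\subset(0,1)$, with $\bar K=1$ and $\bar S=\mu$. Here the Kelley coefficient comes entirely from the delayed term.

For $\mu>0$ the arc persists, by Theorem \ref{T:pos}. For $\mu<0$ it breaks up, by Theorem \ref{T:neg}. When $v=0$, the distance between consecutive switchings is asymptotic to $42\,\zeta(3)\pi^{-2}|\mu|(1-\alpha)$. Thus one classical functional has fractional extensions of both kinds.
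\end{example}

\section{Conclusion}

Under (C1)--(C4), and for orders close to one, the fractional second order condition determines the structure of the optimal control inside a classical singular arc. A positive coefficient preserves the arc. A negative coefficient replaces it with a bang-bang control whose pulse lengths are given by \eqref{len}. The proofs do not say how close to one the order must be. They also do not treat the ends of the arc, zeros of $\bar S$, several controls, or singular arcs that overlap after a shift by the delay. In the last two cases we expect the limiting problem to couple several sawtooth functions, and its ground states remain to be found.

\end{document}
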